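# Sparse blind deconvolution with an arbitrary kernel from a single observation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the problem of learning a short convolution kernel from one observation of its convolution with an unknown sparse random signal. The known guarantees trade the density of the signal against the coherence of the kernel, and for smooth blurs they barely allow two copies of the kernel to overlap. We show that this trade-off is unnecessary. For every nonzero kernel with $K$ taps, in any fixed dimension, and for Bernoulli–Gaussian signals of any density $\theta\in[1/K,1/2]$, a polynomial-time method recovers the kernel to relative error $\eta$ from $(K+\theta^2K^2)\operatorname{polylog}(K/\eta)$ noiseless samples. The kernel need not be incoherent, well conditioned or invertible. We also prove that polynomials of degree $K^{\Omega(1)}$ fail when the sample size is polynomially smaller than $\theta^2K^2$. The method has two parts: it first learns a short approximate inverse filter, and then removes the remaining error without inverting the kernel.

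## 1. Introduction

We consider a convolution model, in which the goal is to recover a kernel $a$ from the observations

$$y_t=(a*x)_t,\qquad t\in\{1,\dots,n\}^d. \tag{1}$$

The kernel is supported in a cube of side $k$. The signal $x$ is unknown, and its entries are independently nonzero with probability $\theta$. We write $K=k^d$ for the number of taps and $N=n^d$ for the number of samples. This problem is called *short-and-sparse deconvolution*. It is convolutional dictionary learning with one atom, and it models spike sorting, microscopy and the deblurring of image gradients.

Its difficulty is usually measured by the shift coherence
$$\mu(a)=\max_{t\ne0}|\langle a,a(\cdot-t)\rangle|/\|a\|_2^2 .$$
For $d=1$, Kuo, Zhang, Lau and Wright [12] recover $a$ from $\operatorname{poly}(k)$ samples provided that, up to logarithms,

$$\theta\lesssim\frac1{k\sqrt{\mu(a)}+\sqrt k}. \tag{2}$$

This never allows $\theta$ to exceed $k^{-1/2}$. For a smooth blur we have $\mu(a)\approx1$, and (2) allows only about one spike per kernel length. Recovering coherent kernels from overlapping spikes is the main case left open in [12, 13].

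In this paper we solve the noiseless problem for all kernels. Theorem 1 shows that

$$N\ge (K+\theta^2K^2)\operatorname{polylog}(K/\eta) \tag{3}$$

samples suffice to reach relative error $\eta$ in polynomial time, for densities up to $1/2$. No constant in (3) depends on the kernel. The first term is the number of unknowns, and Theorem 2 shows that the second is necessary for low-degree polynomials.

### 1.1. Blind deconvolution from one observation

The identification of a filter from non-Gaussian inputs goes back to Donoho [8], Lii and Rosenblatt [16], Giannakis and Mendel [9] and Shalvi and Weinstein [23]. These works treat a fixed kernel, either at the population level or as $N\to\infty$.

Zhang, Kuo and Wright [26] gave a finite-sample analysis of a fourth-order objective. For generic kernels and $\theta\lesssim k^{-2/3}$, it approximately recovers a shifted truncation of $a$. The work closest to ours is [12], which obtains exact recovery under (2). Lau et al. [13] develop heuristics for coherent kernels. Sun and Donoho [25] analyze a convex method that needs an invertible kernel and an initial approximation.

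### 1.2. Why the kernel does not matter

Take $d=1$. A window of $m$ consecutive observations is a linear image of $m+k-1$ consecutive entries of $x$. This map can be arbitrarily ill conditioned, but its rank is always $m$. Whitening removes the singular values and leaves only the row space. For $m\gg k$, that space misses a small fraction of all directions, whatever the kernel is. This is what allows us to learn a short filter that inverts $a$ at most frequencies.

The remaining frequencies cannot be restored by a linear filter, since the transform of $a$ may vanish there. We restore them from the sparsity of $x$.

### 1.3. Literature on related problems

Other guarantees for blind deconvolution assume known subspaces [1], or many independent inputs and an invertible kernel [15, 19, 24]. The threshold $\theta^2K^2$ is analogous to those of Mao and Wein [18] for a planted sparse vector and of Auddy and Yuan [2] for independent component analysis. Both of those works use independent samples.

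Several of our tools are borrowed. Our whitening step is related to Capon's spectral estimator [4]. Eigenmatrices of the fourth cumulant are used in [2, 5, 21], and initialization at a data point in [20]. Our dual certificates use the golfing scheme of Gross [11], with the splitting of the zero set from [3] and a symmetrization similar to that in [14]. Our pilot estimate is a version of the divergence-free denoisers of [17], and the step sizes follow [10]. The lower bound builds on the cumulant method of Schramm and Wein [22].

### 1.4. Contributions

First, we give what is, to our knowledge, the first polynomial-time guarantee for (1) that holds uniformly over all kernels at constant density. It removes condition (2), and it also covers images and volumes.

Second, we show that its sample size is optimal for low-degree polynomials, up to a factor $K^{o(1)}$. This bound holds without noise and for kernels of finite support.

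### 1.5. Organization of the paper

Section 2 contains the assumptions, the method, the main results and the structure of the proof. Section 3 discusses limitations. The proofs are in Section 4.

## 2. Results

### 2.1. Assumptions

**Assumption 1.** The dimension $d$ is fixed. The kernel $a\ne0$ is real and supported in $\{0,\dots,k-1\}^d$. The signal is $x_t=b_t\gamma_t$, $t\in\mathbb Z^d$, where $b_t\sim\mathrm{Bernoulli}(\theta)$ and $\gamma_t\sim\mathcal N(0,1)$ are all independent. The values $k$ and $\theta\in[1/K,1/2]$ are known.

A smaller density is covered by increasing $k$. Cyclic convolution is covered by discarding a boundary layer of width $k$. As usual, we measure the error up to scale and shift:
$$\operatorname{dist}(\tilde a,a)=\inf_{c\in\mathbb R,\ j\in\mathbb Z^d}\|c\,\tilde a-a(\cdot-j)\|_2/\|a\|_2 .$$

**Notation.** We write $\delta_t$ for the unit impulse at $t$, $\delta=\delta_0$, and $\hat f(\omega)=\sum_tf_te^{-2\pi i\langle\omega,t\rangle}$. For sites and frequencies, $|\cdot|$ is the maximum norm. The *radius* of a filter is the largest $|t|$ on its support. The operator norm is $\|\cdot\|$.

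Put $\ell=\max\{\log(K/\eta),\ell_0\}$. Each stage of the method has a parameter $\varepsilon=\ell^{-b}$, where $b$ is a large constant. We write $A\lessapprox B$ if $A\le\ell^CB$ with $C$ depending only on $d$, and in particular *not* on $b$. Exponents written as $\ell^{O(1)}$ may depend on $b$. The constant $\ell_0$ is chosen last, so that every quantity of the form $K\ell^{O(1)}$ below is at most $e^{2\ell}$.

**Definition 1.** A kernel $g$ is *$\varepsilon$-flat* if $\|\hat g\|_\infty\le1$ and $\|g\|_2^2\ge1-\varepsilon^2$. It is *$\varepsilon$-peaked* if $\|\hat g\|_\infty\le2$ and $\|g-\delta\|_2\le\varepsilon$.

### 2.2. Formalization of the method

The method has three stages. Each receives a filtered observation $u=g*x$, where $g$ has radius at most a known $k'$ with $k\le k'\le k\ell^{O(1)}$. Initially $u=y$.

We cut the domain into cubes of side $k\ell^{O(1)}$, called *cells*. Every reading of the data is taken at the centre of an unused cell, which contains all entries of $x$ that the reading involves. It is therefore independent of everything computed before.

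A *fine grid* is a grid of frequencies on which the maximum of each trigonometric polynomial under consideration is at least half its supremum. For degree $m$, Bernstein's inequality gives such a grid with $O(m^d)$ points.

**Definition 2** (Windows and blocks). Let $W$ be a cube of side $\lceil2dk'/\varepsilon\rceil$ around the origin. Let $V$ be $W$ enlarged by $k'$ in every direction, and put $M=|V|$. Then $|W|\ge(1-\varepsilon)M$. The *window* at $t$ is
$$u[t]=(u_{t+i})_{i\in W}=U\,x[t],\qquad x[t]=(x_{t+j})_{j\in V},\qquad U_{ij}=g_{i-j}.$$
A *block* consists of the $M$ windows with $t\in V$. Its *source matrix* is $X=(x_{t+j})_{t,j\in V}$.

For $v\in\mathbb R^W$, the signal $t\mapsto\langle v,u[t]\rangle$ is a filtered version of $u$. Its kernel is the reflection of $U^\top v$.

**Definition 3** (Flattening).

1. From $\lceil1/\varepsilon\rceil$ blocks, compute the average $\Sigma$ of $\theta^{-1}u[t]u[t]^\top$ and a matrix $L$ with $L\Sigma L^\top=I$. Draw $\zeta\sim\mathcal N(0,I/M)$ and put $u'_t=\langle\zeta,Lu[t]\rangle$.
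2. Let $V'$ be the cube concentric with $V$ of three times its side, and let $Y_V(\omega)=\sum_{t\in V}u'_te^{-2\pi i\langle\omega,t\rangle}$. Let $\tilde S$ be the average of $(\theta M)^{-1}\operatorname{Re}(\overline{Y_V}\,Y_{V'})$ over $\lceil\varepsilon^{-8}\rceil$ cells.
3. Let $\Psi$ be a polynomial of degree $O(\varepsilon^{-7})$ that is within $\varepsilon$ of $s\mapsto(s+2\varepsilon^3)^{-1/2}$ on $[-\varepsilon^3,1/\varepsilon]$. It exists by Jackson's theorem. Output $u'$ filtered with the transfer function $(1-\sqrt\varepsilon)\Psi(\tilde S)$.

**Definition 4** (Focusing). Put $s=1+\theta\sqrt M$, $p=\lceil s^2/\varepsilon^2\rceil$, $\kappa=6\theta(1-\theta)$ and $l_*=\lceil\log_2s\rceil+1$.

1. Let $G_0=u[0]u[0]^\top$ for one window.
2. For $l=1,\dots,l_*$, read $p$ pairs of blocks. Use corresponding windows in each pair as the real and imaginary parts of a complex vector $\zeta$, and set
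$$G_l=\frac1{\kappa pM}\operatorname{Re}\sum_\zeta(\zeta^\top G_{l-1}\zeta)\,\zeta\zeta^\top .$$
There is no complex conjugation in this formula.
3. Take a unit eigenvector for the largest eigenvalue of $G_{l_*}$. Let $v$ be its projection onto $\{v:|\hat v|\le1\text{ on a fine grid}\}$. Output $t\mapsto\langle v,u[t]\rangle$.

**Definition 5** (Refinement). Put $K'=(k')^d$, $T=\lceil40\ell\rceil$, $\nu=2^{-T}$, $\Lambda=\ell^{C_1}\sqrt{\theta K'}$ and $\beta=\ell^{-C_2}$, where $C_1,C_2$ depend only on $d$. Let $\mathcal B$ and $\mathcal B^+$ be the cubes of radii $3Tk'$ and $4Tk'$, and define the weights
$$w_t=\max\{2^{-|t|/k'},\nu\}.$$
Let $\mathcal K$ be the convex set of filters $h$ of radius at most $k'$ with $h_0=1$, $\|h-\delta\|_2\le2\varepsilon$ and $|\hat h|\le3$ on a fine grid. We write $H$ for convolution with $h$.

1. *Pilot.* Let $\chi$ be the triangle wave of period $4\sqrt\varepsilon$ that equals the identity on $[-\sqrt\varepsilon,\sqrt\varepsilon]$. On $\mathcal B^+$ put
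$$\tilde x_t=u_t-\chi(u_t)/(1-\theta).$$
Obtain $\bar x$ by projecting each unnormalized discrete Fourier coefficient of $\tilde x$ onto the disc of radius $\Lambda$.
2. *Direction.* In the same cell, let $\lambda$ maximize $\langle\lambda,u\rangle$ subject to
$$\operatorname{supp}\lambda\subset\mathcal B,\qquad|H^*\lambda|\le w+\nu,\qquad\|\lambda\|_2\le\Lambda. \tag{4}$$
Put $J_i=\Lambda^{-2}\sum_t\lambda_t\bar x_{t-i}$ for $|i|\le k'$. By construction $\|J\|_2\le1$.
3. *Iteration.* Start from $h=\delta$ and $r=1$. While $r>2\sqrt\nu$, compute the average $\bar J$ of $J$ over $\lceil\ell^3/\beta^2\rceil$ cells and update
$$h\leftarrow\operatorname{Proj}_{\mathcal K}(h+\tfrac12\beta r\bar J),\qquad r\leftarrow r\sqrt{1-\beta^2/4}.$$
4. *Decoder.* In a new cell, minimize $\sum_{t\in\mathcal B^+}w_t|v_t|$ subject to $|u-Hv|\le\nu^{1/3}$ on $\mathcal B$.

Finally, $a$ is estimated by least squares regression of $y$ on the decoded signal.

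### 2.3. Main results

We count real arithmetic operations. The eigenvector computation and the convex programs, which all have polynomial size, are treated as solved exactly.

**Theorem 1.** There is a constant $C=C(d)$ such that the following holds under Assumption 1. If $\eta\in(0,1/3)$ and
$$N\ge C\,(K+\theta^2K^2)\log^C(K/\eta),$$
then the method runs in time polynomial in $K$ and $\log(1/\eta)$. For every kernel $a$, it returns $\tilde a$ with $\operatorname{dist}(\tilde a,a)\le\eta$ with probability at least $0.99$.

**Example 1.** For $d=1$, the motion blur $a_t=1$ and the discrete Gaussian blur $a_t=\binom{k-1}t$ both have $\mu(a)=1-1/k$. Their transforms have zeros, of order $k-1$ in the second case. Theorem 1 recovers both at $\theta=1/2$, where about $k/2$ copies of the kernel overlap at each site.

For the lower bound we need a quantity that is invariant under scale and shift. With $\omega_0=(1/8,0,\dots,0)$, put
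$$\tau(a)=\hat a(\omega_0)^3\,\hat a(-3\omega_0)/\|a\|_2^4 .$$

**Theorem 2.** For every $\alpha\in(0,1)$ there is $c>0$ such that the following holds for large $k$. If $K\le N\le\theta^2K^{2-\alpha}$, there is a distribution on kernels satisfying Assumption 1 and $\||\hat a|-1\|_\infty\le K^{-100}$, under which every polynomial $F$ of degree at most $K^c$ satisfies
$$\mathbb E|F(y)-\tau(a)|^2\ge1-K^{-c}.$$

**Remark 1.** Under this distribution $|\tau(a)|=1+o(1)$, so these polynomials do essentially no better than the estimate $0$. In contrast, Theorem 1 with $\eta=1/K$ determines $\tau(a)$ to within $O(K^{-1/2})$.

### 2.4. Structure of the proof

There is one proposition for each stage. Each holds for every fixed $b\ge b_0(d)$, with probability $1-O(1/\ell)$.

**Proposition 1** (Flattening). For any input kernel $g\neq0$, flattening uses $\ell^{O(1)}$ cells, and its output has a $2\varepsilon^{1/4}$-flat kernel of radius $k'\ell^{O(1)}$.

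**Proposition 2** (Focusing). If $g$ is $\varepsilon$-flat, then focusing uses $(1+\theta^2K)\ell^{O(1)}$ cells. Its output has a kernel of radius $k'\ell^{O(1)}$ that is $\sqrt\varepsilon$-peaked up to sign and shift.

**Proposition 3** (Refinement).  If $g$ is $\varepsilon$-peaked, then refinement uses $\ell^{O(1)}$ cells. In each of $\ell^{O(1)}$ further cells, the decoder returns $v$ with $|v_t-g_0x_t|\le e^{-5\ell}$ for all $|t|\le2k'$.

*Proof of Theorem 1.* Run the three stages with $\varepsilon=\ell^{-10b}$, $\ell^{-2b}$ and $\ell^{-b}$. After focusing, absorb the sign and the shift into $x$. Then $y=a'*(g_0x)$, where $a'$ is a nonzero multiple of a shift of $a$. In the last stage, choose $k'$ large enough to bound the radius of $a'$ as well.

Consider the equations $y_t=\sum_{|i|\le k'}a'_i\,g_0x_{t-i}$ for $|t|\le k'$, in $\ell^b$ new cells. By Lemma 1(iii) below, the smallest singular value of their matrix is bounded below by a constant, except with negligible probability. Replacing $g_0x$ by the decoded signal changes this matrix by at most $e^{2\ell}e^{-5\ell}$ in Frobenius norm. The least squares solution therefore has relative error $O(e^{-3\ell})\le\eta$.

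We have used $(1+\theta^2K)\ell^{O(1)}$ cells of volume $K\ell^{O(1)}$. The failure probability is $O(1/\ell)$, which is below $0.01$ for large $\ell_0$. ∎

## 3. Conclusion and outlook

In the noiseless Bernoulli–Gaussian model, neither coherence nor ill conditioning prevents the efficient recovery of a short kernel. The density of the signal affects only the sample size.

Our results have several limitations. Whitening an ill-conditioned kernel requires very precise data, and we do not treat additive noise. The exponents of the logarithms are large. Because the method uses new cells in each iteration, its sample size grows polylogarithmically in $1/\eta$, whereas [12] converges on a fixed sample under (2). Finally, Theorem 2 concerns low-degree polynomials and is not a lower bound for all polynomial-time algorithms.

It would be interesting to determine how much noise a given kernel tolerates, and to extend Theorem 1 to sums of several convolutions.

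## 4. Proofs

### 4.1. Concentration bounds

For a random variable $Z$, write $Z\prec A$ if $\|Z\|_{L^r}\le r^CA$ for all $r\ge\ell$, with $C=C(d)$. This relation is preserved by products and by maxima of $e^{O(\ell)}$ variables. Taking $r=2\ell^2$, it implies $|Z|\lessapprox A$ *with overwhelming probability* (w.o.p.), that is, with probability $1-O(e^{-\ell^2})$. This remains true after a union bound over $e^{O(\ell)}$ events.

We use the matrix moment inequality [6, Theorem A.1], combined with symmetrization and Hermitian dilation. For independent centred random matrices $Z_i$ of dimensions $e^{O(\ell)}$ and for $r\ge\ell$, it gives

$$\Big\|\,\big\|\sum_iZ_i\big\|\,\Big\|_{L^r}\le Cr\Big[\Big(\sum_i\mathbb E\|Z_i\|^2\Big)^{1/2}+\big\|\max_i\|Z_i\|\big\|_{L^r}\Big]. \tag{5}$$

This includes vectors and scalars. We also use the classical bound on Lebesgue constants: restricting a filter of radius $e^{O(\ell)}$ to a box multiplies $\|\hat f\|_\infty$ by at most $O(\ell^d)$.

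Let $\xi=x+ix'$, where $x'$ is an independent copy of $x$. Direct computation gives

$$\mathbb E\xi_t=\mathbb E\xi_t^2=\mathbb E\xi_t^3=0,\qquad\mathbb E\xi_t^4=\kappa. \tag{6}$$

For a symmetric matrix $B$, let $\|B\|_{2,\infty}$ be its largest row norm and $\|B\|_{\max}$ its largest entry in modulus. Define
$$\mathsf N(B)=\theta\|B\|_F+\sqrt\theta\,\big(\|\operatorname{diag}B\|_2+\|B\|_{2,\infty}\big)+\|B\|_{\max}.$$

**Lemma 1.** The following hold for fixed $f$ and $B$.

(i) $\langle f,x\rangle\prec\sqrt\theta\|f\|_2+\|f\|_\infty$.

(ii) $\xi^\top B\xi\prec\mathsf N(B)$.

(iii) If $V$ is a cube with $M\ge1/\theta$ sites, its source matrix satisfies $\|X\|\prec\sqrt{\theta M}$. The average $\Gamma$ of $p$ independent copies of $X^\top X/(\theta M)$ satisfies $\|\Gamma-I\|\prec p^{-1/2}$.

*Proof.* Part (i) is (5).

In (ii), the diagonal terms are centred by (6), so (5) bounds their sum by $\sqrt\theta\|\operatorname{diag}B\|_2+\|B\|_{\max}$. Let $B^\circ$ be the off-diagonal part. By decoupling [7, Theorem 3.1.1], the $L^r$ norm of $\xi^\top B^\circ\xi$ is at most a universal constant times that of $\xi'^\top B^\circ\xi$, where $\xi'$ is an independent copy. Apply (i) to $\xi'$, and then use the following consequences of (5):
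$$\|B^\circ\xi\|_2\prec\sqrt\theta\|B\|_F+\|B\|_{2,\infty},\qquad\|B^\circ\xi\|_\infty\prec\sqrt\theta\|B\|_{2,\infty}+\|B\|_{\max}.$$

In (iii), $X$ is, up to a permutation of its columns, a submatrix of cyclic convolution with $x$ on the cube $V+V$. The Fourier coefficients of $x$ on that cube are $\prec\sqrt{\theta M}$ by (i). Since $\mathbb EX^\top X=\theta MI$, the last claim follows from (5). ∎

### 4.2. Proof of Proposition 1

The convolution of two nonzero finitely supported sequences is nonzero. Hence $U$ has full row rank, and the projector $P$ onto its row space has trace $|W|\ge(1-\varepsilon)M$.

We have $\Sigma=U\Gamma U^\top$, with $\|\Gamma-I\|\le1/2$ w.o.p. Therefore
$$\tfrac23P\preceq(LU)^\top LU=U^\top(U\Gamma U^\top)^{-1}U\preceq2P.$$

Write $u'=f*x$, so that $f$ is the reflection of $(LU)^\top\zeta$. Let $e_\omega=(e^{2\pi i\langle\omega,j\rangle})_{j\in V}$ and $\pi(\omega)=\|Pe_\omega\|_2^2/M$. Then $0\le\pi\le1$ and $\int\pi\ge1-\varepsilon$. Given $L$, the variable $\hat f(\omega)$ is a centred complex-valued Gaussian with
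$$\tfrac23\pi(\omega)\le\mathbb E|\hat f(\omega)|^2\le2\pi(\omega).$$

A union bound over a fine grid gives $\|\hat f\|_\infty\lessapprox1$ w.o.p. The set $\{\pi<1/2\}$ has measure at most $2\varepsilon$. Outside it, the real or the imaginary part of $\hat f(\omega)$ has variance at least $1/6$, so $\mathbb P(|\hat f(\omega)|<\varepsilon)=O(\varepsilon)$. By Markov's inequality, with probability $1-O(1/\ell)$,

$$\operatorname{meas}\{|\hat f|<\varepsilon\}\le\ell\varepsilon. \tag{7}$$

Fix such an $f$ and let $S=|\hat f|^2$. Every site at which $u'$ is correlated with a site of $V$ belongs to $V'$, so $\mathbb E\tilde S=S$.

The coefficients of the linear forms $Y_V(\omega)$ and $Y_{V'}(\omega)$ in $x$ have Euclidean norm $\lessapprox\sqrt M$. Their maximum norm is $\lessapprox1$ by the bound on Lebesgue constants. By Lemma 1(i), both forms are $\prec\sqrt{\theta M}$. Applying (5) on a fine grid gives $\|\tilde S-S\|_\infty\le\varepsilon^3$ w.o.p.

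It follows that $|\Psi(\tilde S)\hat f|\le1+\ell^C\varepsilon$ everywhere, and that $|\Psi(\tilde S)\hat f|\ge1-\ell^C\varepsilon$ wherever $S\ge\varepsilon^2$. After multiplication by $1-\sqrt\varepsilon$, the transform is bounded by $1$. By (7), its squared $L^2$ norm is at least $1-4\sqrt\varepsilon$. Finally, $\Psi(\tilde S)$ is a real even trigonometric polynomial of degree $k'\ell^{O(1)}$. ∎

### 4.3. Proof of Proposition 2

Put $R=U^\top U$. Flatness gives $0\preceq R\preceq I$. Call $j\in V$ *interior* if the cube of radius $k'$ around $j$ lies in $W$. At most $2\varepsilon M$ sites are not interior. For interior $j$,

$$R_{jj}\ge1-\varepsilon^2,\qquad\|R\delta_j-\delta_j\|_2\le\varepsilon. \tag{8}$$

Every column $\mu$ of $R$ is the convolution of a reflection of $g$ with a shift of $g$ restricted to a box. Hence

$$\|\mu\|_2\le1,\qquad\|\hat\mu\|_\infty\lessapprox1. \tag{9}$$

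Let $B_l=U^\top G_lU$ and $c_l=\operatorname{diag}B_l$. By (6), the iteration takes the form

$$G_l=U(\operatorname{Diag}c_{l-1}+E_l)U^\top,\qquad B_l=R(\operatorname{Diag}c_{l-1}+E_l)R, \tag{10}$$

where $E_l$ is centred given $B_{l-1}$. For vectors, put $\|c\|_*=\sqrt\theta\|c\|_2/s+\|c\|_\infty$.

**Lemma 2.** Given $B_{l-1}=B$, with probability $1-O(\ell^{-2})$,
$$\|E_l\|\lessapprox\frac{\varepsilon\,\mathsf N(B)}s,\qquad\|\operatorname{diag}(RE_lR)\|_*\lessapprox\frac{\varepsilon\,\mathsf N(B)}{s^2},\qquad\mathsf N(RE_lR)\lessapprox\varepsilon\,\mathsf N(B).$$

*Proof.* The matrix $E_l$ is the centred average of $p$ independent copies of
$$Z=\frac1{\kappa M}\operatorname{Re}\sum_{t\in V}(\xi[t]^\top B\,\xi[t])\,\xi[t]\xi[t]^\top .$$
Lemma 1(ii) and (iii) give $\|Z\|\prec\mathsf N(B)$. The first bound then follows from (5).

Next we show that

$$\operatorname{Var}(\mu^\top Z\mu)\lessapprox\mathsf N(B)^2/(\theta M) \tag{11}$$

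for every column $\mu$ of $R$. Extend $B$ and $\mu$ by zero. Then $\kappa M\mu^\top Z\mu$ is the real part of $\sum\Theta_{ijmn}\xi_i\xi_j\xi_m\xi_n$, where
$$\Theta_{ijmn}=\sum_{t\in V}B_{i-t,j-t}\,\mu_{m-t}\,\mu_{n-t}.$$
By (6), two monomials with different sets of variables are uncorrelated. Each set belongs to a bounded number of monomials, and a monomial in $q$ distinct variables has second moment $O(\theta^q)$. We distinguish three cases.

*At least three distinct indices.* Expanding the square and using (9) gives
$$\|\Theta\|_2^2\le M\|B\|_F^2\sum_t\langle\mu,\mu(\cdot-t)\rangle^2\lessapprox M\|B\|_F^2 .$$

*Two distinct indices.* For each $i$, the Cauchy–Schwarz inequality in $t$ gives
$$\sum_j\Theta_{jjii}^2,\ \sum_j\Theta_{iiij}^2\le\|\operatorname{diag}B\|_2^2,\qquad\sum_j\Theta_{ijii}^2,\ \sum_j\Theta_{ijij}^2\le\|B\|_{2,\infty}^2 .$$
By the symmetries of $\Theta$, these cover all patterns.

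*One index.* We have $|\Theta_{iiii}|\le\|B\|_{\max}$.

Each index takes at most $2^dM$ values. Weighting the three cases by $\theta^3$, $\theta^2$ and $\theta$ gives a variance $\lessapprox\theta M\,\mathsf N(B)^2$. This proves (11).

Markov's inequality and (11) give $\sqrt\theta\|\operatorname{diag}(RE_lR)\|_2\lessapprox\mathsf N(B)/\sqrt p$ with probability $1-\ell^{-2}$. From (5) and (11), w.o.p.,
$$\|\operatorname{diag}(RE_lR)\|_\infty\lessapprox\mathsf N(B)\big((\theta Mp)^{-1/2}+p^{-1}\big).$$
Since $\sqrt{\theta M}\ge s/2$, the second bound follows. The third follows from $\mathsf N(E)\le2s\|E\|+\sqrt\theta\|\operatorname{diag}E\|_2$, which holds for every symmetric $E$. ∎

**Initialization.** Let $x$ denote the source of the initial window, and let $z=Rx$, so that $B_0=zz^\top$. W.o.p. we have $\|x\|_\infty+\|z\|_\infty\lessapprox1$ and $\|z\|_2^2\lessapprox\theta M$. By (8), also $|z_i-x_i|\lessapprox\varepsilon$ for all interior $i$. In particular, for some $A\lessapprox1$,
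$$\|c_0\|_*\le A,\qquad\mathsf N(B_0)\le As^2 .$$

We claim that with probability $1-O(1/\ell)$ there is an interior $j$ with

$$c_0(j)\ge\max_{i\ne j}c_0(i)+\frac1{2\ell}. \tag{12}$$

Let $\Phi(v)=\mathbb P(x_t^2>v)$, and define $v_0$ by $M\Phi(v_0)=\ell$. Since $\theta M\ge1/\varepsilon$, we have $v_0\ge2$. By Mills' inequalities, on $[2,\infty)$ the function $v\Phi(v)$ is decreasing and $\Phi(v+1/\ell)\ge(1-C/\ell)\Phi(v)$.

Put $v_j=\max\{v_0,\max_{i\ne j}x_i^2\}$. The events $\{x_j^2>v_j+1/\ell\}$ are disjoint, and their total probability is at least
$$(1-C/\ell)\sum_j\mathbb P(x_j^2>v_j)\ge(1-C/\ell)(1-e^{-\ell}).$$

Given the support of $x$, the variable $z_i$ is Gaussian with a variance $\sigma^2\le1$, and $\mathbb E\sigma^2\le\theta$. The monotonicity of $v\Phi(v)$ therefore gives $\mathbb P(z_i^2>v_0)\le\Phi(v_0)$. So with probability at least $1-4\varepsilon\ell$, every non-interior site has $x_i^2\le v_0$ and $z_i^2\le v_0$. Together these facts prove (12).

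**Iteration.** The entrywise square $R\circ R$ is symmetric and nonnegative, with row sums at most $1$. It is thus a contraction for $\|\cdot\|_*$. Also $\mathsf N(R\operatorname{Diag}(c)R)\le2s\|c\|_*$. By (10) and Lemma 2, with probability $1-O(1/\ell)$, all $l\le l_*=O(\ell)$ satisfy
$$\mathsf N(B_l)\le2s\|c_{l-1}\|_*+\tfrac12\mathsf N(B_{l-1}),\qquad\|c_l-(R\circ R)c_{l-1}\|_*\lessapprox\frac{\varepsilon\,\mathsf N(B_{l-1})}{s^2}.$$
Induction gives $\|c_l\|_*\le2A$ and $\mathsf N(B_l)\le8As+2^{-l}As^2$. In particular $\mathsf N(B_{l_*-1})\le9As$, so $\|E_{l_*}\|\lessapprox\varepsilon$.

By (8), the $j$th row and column of $R\circ R$ are within $O(\varepsilon^2)$ of $\delta_j$ in $\ell^1$ norm. Each step thus reduces $c_l(j)-\max_{i\ne j}|c_l(i)|$ by $\lessapprox\varepsilon$. For $c=c_{l_*-1}$, this gap is still at least $1/(3\ell)$.

Let $u_j=U\delta_j$. From (8) and (10),
$$\|(G_{l_*}-c(j)I)u_j\|_2\lessapprox\varepsilon .$$
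On unit vectors orthogonal to $u_j$, the quadratic form of $G_{l_*}$ is at most $c(j)-1/(4\ell)$. The top eigenvector is therefore within $\lessapprox\varepsilon$ of $\pm u_j$.

Since $|\hat u_j|\le1$, the final projection does not increase this distance. Hence $\|U^\top v\mp\delta_j\|_2\le\sqrt\varepsilon$. The transform of the new kernel is bounded by $\|\hat v\|_\infty\|\hat g\|_\infty\le2$. ∎

### 4.4. Proof of Proposition 3

Replace $(g,x)$ by $(g/g_0,g_0x)$. Then $g\in\mathcal K$ and $x_t=\varsigma b_t\gamma_t$, with $\varsigma\in[1/2,2]$.

Fix $h\in\mathcal K$, independent of the current cell, and note that $\|H\|\le6$. Put $e=g-h$, so that $e_0=0$. Let $S$ be the support of $x$, and let $w^\circ_t=w_t1\{|t|\le Tk'\}$. We call a quantity *negligible* if it is $O(e^{-c\ell^2})$.

#### 4.4.1. The pilot

The error of $u$ as an estimate of $x$ is small in total, but it may be concentrated at a few frequencies. The triangle wave makes the error small at every frequency.

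**Lemma 3.** $\mathbb E\|e*(\bar x-x)\|_{\ell^2(\mathcal B)}\lessapprox\sqrt{\varepsilon\theta K'}\,\|e\|_2$.

*Proof.* Let $f=g-\delta$ and $\zeta=f*x$. As $f_0=0$, the variable $\zeta_t$ does not depend on $x_t$. The error of $\tilde x$ is
$$D_t=\tilde x_t-x_t=\zeta_t-\frac{\chi(x_t+\zeta_t)}{1-\theta}.$$
We have $|D_t|\le3|\zeta_t|+2\sqrt\varepsilon\,b_t$, so $\mathbb ED_t^2=O(\theta\varepsilon)$. The mean of $D_t$ over $x_t$ alone is
$$\zeta_t-\chi(\zeta_t)-\frac\theta{1-\theta}\,\mathbb E_\gamma\chi(\varsigma\gamma+\zeta_t).$$
The first two terms cancel when $|\zeta_t|\le\sqrt\varepsilon$, which holds w.o.p. The last term is $O(e^{-c/\varepsilon})$, by the Fourier series of $\chi$. This conditional mean is therefore negligible in $L^2$.

For $s\ne t$, let $D_t^s$ be $D_t$ with $x_s$ set to zero. Its mean over $x_t$ is negligible for the same reason. Integrating first over $x_s$ or $x_t$, we find that up to negligible terms
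$$\mathbb ED_sD_t=\mathbb E(D_s-D_s^t)(D_t-D_t^s).$$
Since $D_t$ is $3$-Lipschitz in $\zeta_t$, the right-hand side is $O(\theta^2|f_{s-t}f_{t-s}|)$. The absolute row sums of $\mathbb EDD^\top$, and hence its operator norm, are $O(\theta\varepsilon)$.

The cyclic convolution of $e$ with $D$ on $\mathcal B^+$ thus has expected squared norm $O(\theta\varepsilon|\mathcal B^+|\|e\|_2^2)$. W.o.p. all Fourier coefficients of $x$ on $\mathcal B^+$ are at most $\Lambda$, by Lemma 1(i). In that case the projection defining $\bar x$ does not increase the error at any frequency. The complementary event contributes a negligible multiple of $\|e\|_2$. Finally, cyclic and ordinary convolution agree on $\mathcal B$. ∎

#### 4.4.2. Dual certificates

Define $q$ by $(1-q)^T=\theta$, so that $q\ge c/\ell$. We may realize $S^c$ as the union of $T$ independent Bernoulli sets of density $q$. Let $m_i$ be $q^{-1}$ times the indicator of the $i$th set. For a finitely supported $\rho=\rho_0$, define
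$$\rho_i=(I-H^*)\big((1-m_i)\rho_{i-1}\big),$$
$$\mathcal L\rho=\sum_{i=1}^T(1-m_i)\rho_{i-1},\qquad\mathcal M\rho=\sum_{i=1}^Tm_i\rho_{i-1},\qquad\mathcal R\rho=\rho_T .$$
These maps are linear and enlarge supports by at most $Tk'$. By telescoping,

$$\rho=H^*\mathcal L\rho+\mathcal M\rho+\mathcal R\rho,\qquad\mathcal M\rho=0\text{ on }S. \tag{13}$$

Suppose that $\rho$ is independent of the $m_i$, is supported in $\mathcal B$ and satisfies $|\rho|\le w$. The variables $1-m_i(t)$ are independent, centred and bounded by $1/q$. Moreover $\|h-\delta\|_2\le2\varepsilon$, and $w$ changes by at most a factor $2$ over a distance $k'$. By (5), each step multiplies both $\sup|\rho_i/w|$ and $\|\rho_i\|_2$ by a factor $\lessapprox\varepsilon$. Thus w.o.p.

$$|\mathcal L\rho|+|\mathcal M\rho|\lessapprox w,\quad|\mathcal M\rho-m_1\rho|\lessapprox\varepsilon w,\quad|\mathcal R\rho|\le\nu^2w,\quad\|\mathcal L\rho\|_2\lessapprox\|\rho\|_2. \tag{14}$$

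We need these bounds for vectors that depend on $x$. Let $\gamma'_t=(2b_t-1)\gamma_t$. Each of $\gamma$ and $\gamma'$, taken separately, is a standard Gaussian field independent of the $m_i$. Furthermore,
$$x=\tfrac\varsigma2(\gamma+\gamma'),\qquad\operatorname{sign}x=\tfrac12(\operatorname{sign}\gamma+\operatorname{sign}\gamma').$$
By linearity, we can apply the first three bounds in (14) to each half.

In particular, let $\sigma=w^\circ\operatorname{sign}x$ and $\lambda_0=\mathcal L\sigma$. Since $m_1\sigma=0$, w.o.p.

$$|\lambda_0|\lessapprox w,\qquad|\mathcal M\sigma|\le w/2,\qquad|\mathcal R\sigma|\le\nu^2w. \tag{15}$$

**Lemma 4.** For suitable $C_1$ and $C_2$, if $\|e\|_2\ge\sqrt\nu$, then $\mathbb E\langle J,e\rangle\ge2\beta\|e\|_2$.

*Proof.* Let $\bar e=e/\|e\|_2$, and let $\bar e^{\,t}$ be its shift to the site $t$. Define
$$z=\bar e*(w^\circ x),\qquad\lambda_1=z-\mathcal LH^*z .$$
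By (13), $H^*\lambda_1=\mathcal MH^*z+\mathcal RH^*z$. The filter $H^*\bar e$ has norm at most $6$ and radius at most $2k'$. Both halves of $H^*z$ are therefore $\lessapprox w$ w.o.p., and (14) gives
$$|\mathcal MH^*z|\lessapprox w,\qquad|\mathcal RH^*z|\lessapprox\nu^2w .$$

We also have the expansions

$$\lambda_0=\sum_{t\in S}w_t^\circ\operatorname{sign}(x_t)\,\mathcal L\delta_t,\qquad\lambda_1=\sum_{t\in S}w^\circ_tx_t\big(\bar e^{\,t}-\mathcal LH^*\bar e^{\,t}\big). \tag{16}$$

W.o.p. these sums have $\lessapprox\theta K'$ nonzero terms, and by (14) each vector in them has norm $\lessapprox1$. Given the $m_i$, the coefficients are independent and centred. So (5) gives $\|\lambda_0\|_2+\|\lambda_1\|_2\lessapprox\sqrt{\theta K'}$ w.o.p.

Consequently, there are $C_0$ and $C_1$, depending only on $d$, such that w.o.p. the vector $\lambda^*=\lambda_0+\ell^{-C_0}\lambda_1$ satisfies (4), and $|H^*\lambda^*-\sigma|\le\nu$ on $S$. Since $u=Hx+e*x$, optimality of $\lambda$ then gives

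$$\langle\lambda,e*x\rangle\ge\langle\lambda^*,u\rangle-\sum_{t\in\mathcal B^+}(w_t+\nu)|x_t|\ge\langle\lambda^*,e*x\rangle-3\nu\|x\|_{\ell^1(\mathcal B^+)}. \tag{17}$$

The expectation of $\langle\lambda^*,e*x\rangle$ can be computed exactly. Condition on $t\in S$ and let $\rho$ be deterministic. At each site $s\ne t$, the variable $1-m_i(s)$ is still centred and independent of $\rho_{i-1}$. Hence $\mathbb E[\mathcal L\rho\mid t\in S]$ is a multiple of $\delta_t$. It is orthogonal to $\bar e^{\,t}$ because $e_0=0$. Using (16) and the symmetry of the signs, we obtain
$$\mathbb E\langle\lambda_0,\bar e*x\rangle=0,\qquad\mathbb E\langle\lambda_1,\bar e*x\rangle=\theta\varsigma^2\sum_tw_t^\circ\ge c\,\theta K' .$$

Deterministically $\|\mathcal L\|\le e^{O(\ell\log\ell)}$. The event on which (17) fails therefore contributes only a negligible multiple of $\|e\|_2$ to the expectations. Finally, $\Lambda^2\langle J,e\rangle=\langle\lambda,e*\bar x\rangle$. Combining (17) with Lemma 3 and $\|\lambda\|_2\le\Lambda$ gives
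$$\Lambda^2\,\mathbb E\langle J,e\rangle\ge\theta K'\|e\|_2\big(c\,\ell^{-C_0}-\ell^C\sqrt\varepsilon\big)-C\nu e^{2\ell}.$$
For large $b$, the positive term dominates both errors, because $\|e\|_2\ge\sqrt\nu$ and $\nu\le e^{-27\ell}$. We can take $C_2=C_0+2C_1+1$. ∎

#### 4.4.3. Convergence and decoding

We show by induction that $\|e\|_2\le r$ throughout the iteration, w.o.p. The projection onto $\mathcal K$ cannot increase the error, since $g\in\mathcal K$.

If $\|e\|_2<r/2$, the next error is at most $(1+\beta)r/2$. Otherwise $\|e\|_2\geq\sqrt\nu$, and Lemma 4 with Hoeffding's inequality gives $\langle\bar J,e\rangle\ge\beta r/2$. The next squared error is then at most
$$r^2-\tfrac12\beta^2r^2+\tfrac14\beta^2r^2=r^2(1-\beta^2/4).$$
After $O(\ell/\beta^2)$ steps we have $\|e\|_2\le2\sqrt\nu$.

In a new cell, $x$ is then feasible for the decoder w.o.p. Let $\Delta=v-x$ on $\mathcal B^+$. Then $|H\Delta|\le2\nu^{1/3}$ on $\mathcal B$, and $\sum w|\Delta|\le2\sum w|x|\lessapprox e^{2\ell}$. Optimality of $v$ gives
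$$0\ge\langle\sigma,\Delta\rangle+\sum_{t\notin S}w_t|\Delta_t|-\nu\|x\|_{\ell^1(\mathcal B^+)}.$$
Substituting (13) for $\sigma$ and using (15), we get
$$\sum_{t\notin S}w_t|\Delta_t|\lessapprox e^{2\ell}\nu^{1/3}.$$
For $|t|\le2k'$ we have $\delta_t\le4w$. Hence (13) and (14) give
$$|\Delta_t|\le|\langle\mathcal L\delta_t,H\Delta\rangle|+|\langle\mathcal M\delta_t,\Delta\rangle|+|\langle\mathcal R\delta_t,\Delta\rangle|\lessapprox e^{2\ell}\nu^{1/3}\le e^{-7\ell}.$$
This proves Proposition 3. ∎

### 4.5. Proof of Theorem 2

Put $c=\alpha/(20+8d)$ and $D=\lfloor K^c\rfloor$. Replace $n$ by a multiple of $8$ between $n+k$ and $3n$, and let the estimator see the cyclic convolution on this larger torus. The original data are a restriction of it. With the new $N$, we have $\theta^2N\ge1$ and $N\le3^d\theta^2K^{2-\alpha}$.

#### 4.5.1. A correlation bound without noise

The following lemma is a noiseless version of the cumulant bound in [22].

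**Lemma 5.** Let $Y=Ax$, where $A$ is a random orthogonal matrix independent of $x$. Let $\vartheta$ be a bounded function of $A$. Define symmetric tensors $R_q$ by
$$\frac{\mathbb E[\vartheta e^{\langle t,Y\rangle}]}{\mathbb E[e^{\langle t,Y\rangle}]}=\sum_q\frac{\langle R_q,t^{\otimes q}\rangle}{q!}.$$
Then every polynomial $F$ of degree at most $D$ satisfies
$$|\mathbb E\vartheta F(Y)|^2\le\mathbb E|F(Y)|^2\sum_{q\le D}\Big(\frac{2D^2}\theta\Big)^q\frac{\|R_q\|_2^2}{q!}.$$

*Proof.* Let $f$ be a univariate polynomial of degree at most $D$, and let $\|\cdot\|_\gamma$ be the Gaussian $L^2$ norm. The Hermite expansion gives $\|f'\|_\gamma^2\le D\|f\|_\gamma^2$ and $|f(0)|^2\le(1+\deg f)\|f\|_\gamma^2$. Hence, for $q\ge1$,

$$\mathbb E|f^{(q)}(x_t)|^2\le D^{q+1}\theta^{-1}\,\mathbb E|f(x_t)|^2. \tag{18}$$

Put $\lambda=\theta/(2D^2)$. Applying (18) to $f-\mathbb Ef$ and summing over $q$ gives
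$$\sum_{q\ge0}\frac{\lambda^q}{q!}|\mathbb Ef^{(q)}(x_t)|^2\le\mathbb E|f(x_t)|^2 .$$
This says that a certain linear map between Hilbert spaces is a contraction. Its tensor powers are also contractions, so
$$\sum_q\frac{\lambda^q}{q!}\|\mathbb E\nabla^qF(x)\|_2^2\le\mathbb E|F(x)|^2 .$$

The tensor norms are invariant under orthogonal maps. The same inequality therefore holds for $Y$ conditionally on $A$, and unconditionally by Jensen's inequality. Comparing Taylor coefficients in the definition of $R_q$ gives
$$\mathbb E\vartheta F(Y)=\sum_q\langle R_q,\mathbb E\nabla^qF(Y)\rangle/q!.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

#### 4.5.2. Random phases

Let $L=2d(D+4)+1$ and $m=\lfloor kK^{-3c}\rfloor$. For $l=1,\dots,L$, the $l$th *layer* is the partition of the frequency torus into cubes by the cuts $(\mathbb Z+l/L)/m$ in each coordinate.

For each cube $Q$ of each layer, choose a smooth bump $\psi_Q$ supported in $Q$. It equals $1$ at distance more than $1/(4Lm)$ from $\partial Q$, and its derivatives of order $j$ are $O_j((Lm)^j)$. With independent $\phi_Q$ uniform on $[-\pi,\pi]$, set
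$$z(\omega)=\exp\Big(i\sum_Q\phi_Q\big(\psi_Q(\omega)-\psi_Q(-\omega)\big)\Big).$$
Let $A$ be the real orthogonal convolution with transfer function $z$, and let $\vartheta=z(-\omega_0)^3z(3\omega_0)$.

Consider any $D+4$ frequencies and their negatives. Each of their coordinates is within $1/(4Lm)$ of the cuts of at most one layer. So some layer is *clean*: its bumps take only the values $0$ and $1$ at these points. A product of the corresponding values of $z$ depends on each $\phi_Q$ of that layer through an integer power of $e^{i\phi_Q}$. In particular, $\mathbb E\vartheta=0$.

Put $\varrho=4(D+4)/m$ and $K_*=(3\varrho)^{-d}$. Then $K_*\ge K^{1-4dc}/C$. At most $N/K_*$ discrete frequencies lie within distance $\varrho$ of a given point.

**Lemma 6.** We have $R_q=0$ for $q<4$. For $4\le q\le D$,
$$\|R_q\|_2^2\le(q!)^2(Cq)^q(\theta^2N)^{q/4}K_*^{-q/2}.$$

*Proof.* Write $\log\mathbb Ee^{vx_t}=\log(1+\theta(e^{v^2/2}-1))=\sum_jc_jv^j$. This function is even and bounded by $\theta$ on the complex unit disc, so $|c_j|\le\theta$.

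Since $A$ is orthogonal, the quadratic term cancels in the ratio of Lemma 5. The ratio therefore equals
$$\frac{\mathbb E\vartheta e^{\mathcal H}}{\mathbb Ee^{\mathcal H}}=\sum_{r\ge0}\frac1{r!}\operatorname{cum}(\vartheta,\underbrace{\mathcal H,\dots,\mathcal H}_r).$$
Here, in terms of the unitary Fourier coefficients $\check t$ of $t$,
$$\mathcal H=\sum_{j\ge4\text{ even}}c_jN^{1-j/2}\sum_{\omega_1+\dots+\omega_j=0}\ \prod_{i=1}^jz(\omega_i)\check t(\omega_i).$$
This proves the first claim.

For the second, fix even numbers $j_1,\dots,j_r\ge4$ with sum $q$. There are at most $2^q$ choices, and $r\le q/4$. View a term of the expansion as $r$ vertices, the $i$th having $j_i$ *legs* labelled by frequencies that sum to zero. Its coefficient is at most $\theta^rN^{r-q/2}/r!$ times a joint cumulant of $r+1$ variables of modulus one. By the moment formula for cumulants, such a cumulant is at most $2^rr!$. We claim that it is nonzero for at most

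$$(Cq)^qN^{q-r}K_*^{-q/2} \tag{19}$$

labellings. The lemma then follows, because symmetrization does not increase the norm of a coefficient tensor.

To prove (19), add a root vertex whose four legs are the frequencies of $\vartheta$. Join two legs if their labels are within $1/m$ of each other up to sign, and call the connected classes *clusters*. Different clusters involve independent variables $\phi_Q$. If the cumulant is nonzero, the clusters must therefore connect all $r+1$ vertices.

Call a cluster *pinned* if it contains a root leg or a label with $|2\omega|\le\varrho$. Each of its legs is then within $\varrho$ of one of $2^d+4$ fixed points.

In an unpinned cluster, the labels form two separated groups, near $\omega_*$ and $-\omega_*$ for some $\omega_*$. Shifting a variable $\phi_Q$ of a clean layer modulo $2\pi$ leaves the cumulant unchanged, so the total exponent of $e^{i\phi_Q}$ is zero. Summing over the cubes near $\omega_*$ that belong to this cluster shows that the two groups have equal size. We can thus match the legs of each unpinned cluster in pairs with $|\omega+\omega'|\le\varrho$.

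Choose these matchings so that the resulting multigraph on the $r$ non-root vertices has as few components as possible. Every component then has a pinned leg. Indeed, a component without one has even degrees, and hence no bridge. It shares an unpinned cluster with another component, and exchanging partners in that cluster would merge the two. By parity, every component has at least two pinned legs. So the number $f$ of edges outside a spanning forest satisfies $f\le q/2-r$.

There are at most $(Cq)^q$ choices of the matching and of the fixed points for the pinned legs. Given these, root each tree of the forest at a vertex with a pinned leg, and assign labels from the leaves upwards:

- One leg of each non-forest edge has $N$ choices.
- One leg at each vertex is determined by the zero sum. It is the leg towards the parent, or a pinned leg at the root of the tree.
- Every other leg has at most $N/K_*$ choices.

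This gives at most $N^f(N/K_*)^{q-r-f}\le N^{q-r}K_*^{-q/2}$ labellings, which proves (19). ∎

Lemmas 5 and 6 and the choice of $c$ give, for large $k$,

$$\frac{|\mathbb E\vartheta F(Ax)|^2}{\mathbb E|F(Ax)|^2}\le\sum_{q\ge4}\Big(\frac{CD^{16}N}{\theta^2K_*^2}\Big)^{q/4}\le K^{-2c}. \tag{20}$$

#### 4.5.3. Truncation to a short kernel

The derivatives of $z$ of order $j$ are $O_j((L^2m)^j)=O_j((kK^{-c})^j)$. Let $a$ consist of the Fourier coefficients of $z$ with $|t|<k/2$. Up to a fixed shift, which changes neither $\tau(a)$ nor the law of $y$, it satisfies Assumption 1. Integrating by parts sufficiently often gives $\|\hat a-z\|_\infty\le K^{-100}$. Hence $\tau(a)=\bar\vartheta+O(K^{-100})$.

Convolution with $a$ equals $Ae^E$ for a real matrix $E$ with $\|E\|\le2K^{-100}$. On polynomials of degree at most $D$, the substitution $x\mapsto e^Ex$ is the exponential of the operator $\sum_{i,j}E_{ji}x_i\partial_j$.

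With respect to the law of $x$, the operator $\partial_j$ has $L^2$ norm at most $D/\sqrt\theta$, by (18). Multiplication by $x_i$ has norm at most $2\sqrt{D+1}$, by the Hermite recurrence. Since $N=O(K^2)$, it follows that
$$\|F(a*x)-F(Ax)\|_{L^2}\le K^{-80}\|F(Ax)\|_{L^2}.$$
Together with (20), this gives $|\mathbb E\overline{\tau(a)}F(y)|^2\le2K^{-2c}\,\mathbb E|F(y)|^2$. Therefore
$$\mathbb E|F(y)-\tau(a)|^2\ge\mathbb E|\tau(a)|^2-2K^{-2c}\ge1-K^{-c}.\qquad∎$$

## References

[1] A. Ahmed, B. Recht and J. Romberg. Blind deconvolution using convex programming. *IEEE Trans. Inf. Theory* 60, 2014.

[2] A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

[3] E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM* 58, 2011.

[4] J. Capon. High-resolution frequency-wavenumber spectrum analysis. *Proc. IEEE* 57, 1969.

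[5] J.-F. Cardoso and A. Souloumiac. Blind beamforming for non-Gaussian signals. *IEE Proc. F* 140, 1993.

[6] R. Chen, A. Gittens and J. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference* 1, 2012.

[7] V. de la Peña and E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.

[8] D. Donoho. On minimum entropy deconvolution. In *Applied Time Series Analysis II*, 1981.

[9] G. Giannakis and J. Mendel. Identification of nonminimum phase systems using higher order statistics. *IEEE Trans. Acoust. Speech Signal Process.* 37, 1989.

[10] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Math. Programming* 13, 1977.

[11] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory* 57, 2011.

[12] H.-W. Kuo, Y. Zhang, Y. Lau and J. Wright. Geometry and symmetry in short-and-sparse deconvolution. *SIAM J. Math. Data Sci.* 2, 2020.

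[13] Y. Lau, Q. Qu, H.-W. Kuo, P. Zhou, Y. Zhang and J. Wright. Short and sparse deconvolution: a geometric approach. *ICLR*, 2020.

[14] X. Li. Compressed sensing and matrix completion with constant proportion of corruptions. *Constr. Approx.* 37, 2013.

[15] Y. Li and Y. Bresler. Global geometry of multichannel sparse blind deconvolution on the sphere. *NeurIPS*, 2018.

[16] K.-S. Lii and M. Rosenblatt. Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes. *Ann. Statist.* 10, 1982.

[17] J. Ma and L. Ping. Orthogonal AMP. *IEEE Access* 5, 2017.

[18] C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[19] Q. Qu, X. Li and Z. Zhu. A nonconvex approach for exact and efficient multichannel sparse blind deconvolution. *NeurIPS*, 2019.

[20] Q. Qu, J. Sun and J. Wright. Finding a sparse vector in a subspace: linear sparsity using alternating directions. *NeurIPS*, 2014.

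[21] T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.

[22] T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50, 2022.

[23] O. Shalvi and E. Weinstein. New criteria for blind deconvolution of nonminimum phase systems (channels). *IEEE Trans. Inf. Theory* 36, 1990.

[24] L. Shi and Y. Chi. Manifold gradient descent solves multi-channel sparse blind deconvolution provably and efficiently. arXiv:1911.11167.

[25] Q. Sun and D. Donoho. Convex sparse blind deconvolution. arXiv:2106.07053.

[26] Y. Zhang, H.-W. Kuo and J. Wright. Structured local optima in sparse blind deconvolution. *IEEE Trans. Inf. Theory* 66, 2020.
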